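# THE EXACT STEP SIZE OF THE MANN ITERATION FOR STRICT PSEUDOCONTRACTIONS IN $\ell^2(X)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for $\kappa$-strict pseudocontractions in a Banach space with smooth constant $\Upsilon$ restrict the step size to $\kappa/\Upsilon^2$. We prove a converse. Let $X$ be a nonzero real Banach space and let $\kappa,\beta\in(0,1)$. The Mann iteration with constant step $\beta$ has bounded orbits for all $\kappa$-strictly pseudocontractive self-mappings with a fixed point, on all closed convex subsets of $\ell^2(X)$, if and only if $X$ is 2-uniformly smooth and $\beta\le\kappa/\Upsilon(X)^2$. For linear mappings, in contrast, every $\beta<2\kappa$ gives bounded orbits in every Banach space. As an application, for each $\Upsilon>1/\sqrt2$ we construct a uniformly convex renorming of $\ell^2$ with smooth constant $\Upsilon$ in which neither step bound of a splitting algorithm of Yuan can be enlarged.

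## 1. INTRODUCTION

In what follows, $B$ and $X$ are nonzero real Banach spaces, and $\ell^2(X)$ is the space of square-summable sequences in $X$. The normalized duality mapping
$$J(x)=\{f\in B^*:\langle x,f\rangle=\|x\|^2=\|f\|^2\}$$
is the subdifferential of $\frac12\|\cdot\|^2$. We write $j$ for it when it is single-valued. The *smooth constant* $\Upsilon(B)$ is the least $\Upsilon>0$ such that
$$\|x+y\|^2\le\|x\|^2+2\langle y,f\rangle+2\Upsilon^2\|y\|^2,\quad\forall x,y\in B,\ f\in J(x).\tag{1.1}$$
We put $\Upsilon(B)=\infty$ if there is no such number. The smooth constant is finite exactly when $B$ is 2-uniformly smooth [1]. It is well known that $2\Upsilon(\ell^p)^2=p-1$ for $2\le p<\infty$, and that $\Upsilon(\ell^p)=\infty$ for $1<p<2$. Since $J$ acts coordinatewise on $\ell^2(X)$, we have $\Upsilon(\ell^2(X))=\Upsilon(X)$.

Let $C\subset B$ be nonempty, closed and convex. An operator $S:C\to B$ is *$\alpha$-inverse-strongly accretive*, where $\alpha>0$, if for all $x,y\in C$ there is $f\in J(x-y)$ with
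$$\langle Sx-Sy,f\rangle\ge\alpha\|Sx-Sy\|^2.$$
For $\kappa\in(0,1)$, a mapping $T$ is a *$\kappa$-strict pseudocontraction* if $I-T$ is $\kappa$-inverse-strongly accretive. If $T:C\to C$, its Mann iteration with constant step $\beta\in(0,1)$ is
$$x_0\in C,\qquad x_{n+1}=(1-\beta)x_n+\beta Tx_n.\tag{1.2}$$
A retraction $Q:B\to C$ is *sunny* if $Q(Qx+t(x-Qx))=Qx$ for all $x\in B$ and $t\in(0,1)$.

Let $Q$ be a sunny nonexpansive retraction onto $C$. To find a fixed point of $T$ which is also a zero of $S+M$, with $M$ an $m$-accretive operator, Yuan [2] studied the algorithm
$$x_{n+1}=Q\Big((1-\alpha_n)(I+\lambda_nM)^{-1}(x_n-\lambda_nSx_n)+\alpha_n\big((1-\beta_n)x_n+\beta_nTx_n\big)\Big).\tag{1.3}$$
His weak convergence theorem is set in a uniformly convex and 2-uniformly smooth space. The weights $\alpha_n$ range over a compact subinterval of $(0,1)$, and the steps are bounded away from zero and satisfy
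$$\sup_n\lambda_n<\frac{\alpha}{\Upsilon^2},\qquad\beta_n\le\frac{\kappa}{\Upsilon^2}.\tag{1.4}$$

In Hilbert spaces, the bound $\kappa/\Upsilon^2=2\kappa$ goes back to Browder and Petryshyn [3]; see also Marino and Xu [4]. There the mapping $T=(1-1/\kappa)I$ shows that it is optimal. Bounds of the form (1.4) appear in Banach spaces in the work of Aoyama, Iiduka and Takahashi [5], Zhou [6] and Sipoş [7]. They all come from one consequence of (1.1): with $h=x-y$ and $d=(I-T)x-(I-T)y$,
$$\|h-\beta d\|^2\le\|h\|^2-2\beta(\kappa-\Upsilon^2\beta)\|d\|^2.\tag{1.5}$$

Estimate (1.5) concerns a single step, and a mapping which is not nonexpansive may still have convergent iterates. This suggests the following question.

*Does the smooth constant really limit the step size, or is its presence in (1.4) only a feature of the proof?*

We know of no earlier result on this question outside Hilbert spaces. Linear examples cannot show that the smooth constant matters. For a linear $T$, the Hilbert range $\beta<2\kappa$ gives bounded orbits in every Banach space (Proposition 3.3, which is close to results of Dungey [8]).

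We show that, for nonlinear mappings on closed convex subsets of $\ell^2(X)$, the bound $\kappa/\Upsilon(X)^2$ is exact for every $X$ (Theorem 3.1). Above it, there is a strict pseudocontraction of a closed convex cone with a unique fixed point and an unbounded Mann sequence. Thus the behavior of the iteration on $\ell^2(X)$ detects the 2-uniform smoothness of $X$ and, as $\kappa$ varies, determines its smooth constant. We also show that, for each $\Upsilon>1/\sqrt2$, each bound in (1.4) is sharp in a suitable space with smooth constant $\Upsilon$, under all the other hypotheses of [2] (Theorem 3.5).

The examples are cascades of three-dimensional spaces. In each of them, a vector rotates slowly around a point where the unit sphere is strongly curved, and it loses slightly less norm than inverse-strong accretivity charges for. A nonlinear coupling passes the resulting surplus to the next space, almost without loss. The use of stages running on longer and longer time scales is familiar from counterexamples to strong convergence such as [9, 10], where the orbits are bounded. Adding dissipation inequalities along a cascade is in the spirit of Willems [11].

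Section 2 introduces the three-dimensional spaces and the coupling. Section 3 contains the characterization, the linear case and the application to (1.3).

## 2. PRELIMINARIES

**Lemma 2.1** ([12]). *Let $C$ be a closed convex subset of a uniformly convex Banach space with a Fréchet differentiable norm. Let $N:C\to C$ be nonexpansive with $Fix(N)\ne\emptyset$, and let $t\in(0,1)$. Then every orbit of $(1-t)I+tN$ converges weakly to a point of $Fix(N)$.*

We regard $E=\mathbb R\times\mathbb C$ as a real vector space, with elements $h=(t,y)$, and put $e=(1,0)$. We call $(E,\|\cdot\|)$ a *block of curvature* $a>0$ if the following conditions hold:

(B1) $\|(t,y)\|$ depends only on $|t|$ and $|y|$, and $\|(1,0)\|=\|(0,1)\|=1$;

(B2) $F=\frac12\|\cdot\|^2$ is of class $C^1$ on $E$ and of class $C^2$ near $e$, with $F''(e)(h,h)=t^2+a|y|^2$.

By (B1), the norm is nondecreasing in $|t|$ and in $|y|$, and $\max\{|t|,|y|\}\le\|h\|\le|t|+|y|$.

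Put $K_r=\{(t,y):|y|\le rt\}$. We call $r\in(0,\frac1{32}]$ an *admissible aperture* if
$$\max\big\{\|j(h)-j(u)\|^2,\ 1-\langle h,j(u)\rangle\big\}\le\frac{1-\langle u,j(h)\rangle}{32r}\tag{2.1}$$
for all unit vectors $u\in K_r$ and $h\in E$.

**Lemma 2.2.** *Let $E$ be a block of curvature $a$, and write $h=(t,y)$.*

(1) *As $|y|/|t|\to0$, we have $\|h\|^2=t^2+(a+o(1))|y|^2$ and $\langle(0,y),j(h)\rangle=(a+o(1))|y|^2$.*

(2) *There is $m>0$ such that, for all $h\in E$,*
$$\|h\|^2\ge t^2+m|y|^2,\qquad\langle(0,y),j(h)\rangle\ge\frac m2|y|^2,\qquad\langle(0,iy),j(h)\rangle=0.$$

(3) *Every sufficiently small $r>0$ is an admissible aperture.*

*Proof.* Assertion (1) follows from (B2) and homogeneity.

For $y\ne0$, the quotient $(\|h\|^2-t^2)/|y|^2$ is continuous and homogeneous of degree zero. It tends to $a$ as $|y|/|t|\to0$, and it is positive by (1) and the monotonicity of the norm. Hence it has a positive lower bound $m$. Moreover,
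$$\langle(0,y),j(h)\rangle\ge\|h\|^2-|t|\,\|h\|\ge\tfrac12(\|h\|^2-t^2).$$
Differentiating the constant function $\phi\mapsto F(t,e^{i\phi}y)$ completes the proof of (2).

For (3), take an open ball $U$ centered at $e$ on which $F''$ is bounded and uniformly positive definite. For unit vectors $u$ and $h$,
$$1-\langle u,j(h)\rangle=F(u)-F(h)-\langle u-h,j(h)\rangle.\tag{2.2}$$
If $u,h\in U$, this quantity and $1-\langle h,j(u)\rangle$ are both comparable to $\|u-h\|^2$. Also, $\|j(h)-j(u)\|$ is at most a constant times $\|u-h\|$.

Now let $h\notin U$, and let $u$ lie in the closed concentric ball of half the radius. Then (2.2) is positive, since otherwise the segment $[u,h]$ would lie on the unit sphere, while $F$ is strictly convex on $U$. By compactness, (2.2) is bounded away from zero for such pairs.

Thus, for all unit vectors $u$ near $e$ and all unit vectors $h$, the left side of (2.1) is at most a fixed multiple of (2.2). This proves (3). $\square$

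The next lemma provides the coupling between consecutive blocks.

**Lemma 2.3.** *Let $r$ be an admissible aperture of a block $E$. Let $u\in K_r$ be a unit vector, let $s=j(u)$ and let $R>0$. For $q\ge0$ and $w\in K_r$, define*
$$P(q,w)=2\rho q\,u-\rho^2w,\qquad\rho=\min\{R,\,q/s(w)\},$$
*with $\rho=R$ if $w=0$. Then $P$ is well defined, continuous and positively homogeneous, and it has the following properties.*

(1) $\|P(q,w)\|\le4Rq$.

(2) *For $\sigma\ge0$, we have $P(q,\sigma u)=\big(\max_{0\le\rho\le R}(2\rho q-\rho^2\sigma)\big)u$.*

(3) *If $\gamma\in(0,1)$ and $\Delta=P(q,w)-P(q',w')$, then*
$$\langle\Delta,j(w-w')\rangle+\frac{\gamma}{26R^2}\|\Delta\|^2\le(1+2\gamma)(q-q')^2.$$

*Proof.* If $w=(1,y)\in K_r$, then $\|w-u\|\le3r$. Hence $|s(w)-1|\le3r$ and $\|w-s(w)u\|\le6r$. By homogeneity, every nonzero $w\in K_r$ has $s(w)>0$, and $\xi=w/s(w)-u$ satisfies
$$s(\xi)=0,\qquad\|\xi\|\le8r\le\tfrac14.\tag{2.3}$$
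In particular $\rho\|w\|\le\frac54q$, which gives (1). Continuity at points with $q=0$ follows from (1), and it is clear elsewhere. Homogeneity and (2) are immediate.

We claim that, for every $\xi$ satisfying (2.3) and every $h\in E$,
$$\langle u-\xi,j(h)\rangle^2\le\Theta,\qquad\text{where }\Theta=\|h\|^2-2s(h)\langle\xi,j(h)\rangle.\tag{2.4}$$
Put $f=j(h)$. We may assume that $\|h\|=1$ and, replacing $h$ by $-h$ if necessary, that $f(u)\ge0$. Then (2.4) is equivalent to
$$f(\xi)^2+2f(\xi)\big(s(h)-f(u)\big)\le1-f(u)^2.$$
Put $\Gamma=1/(32r)\ge1$ and $\eta=1-f(u)$. By (2.1) and (2.3),
$$f(\xi)^2=\big((f-s)(\xi)\big)^2\le\Gamma\eta\|\xi\|^2,\qquad|s(h)-f(u)|\le\max\{\eta,1-s(h)\}\le\Gamma\eta.$$
So the left side is at most $3\Gamma\|\xi\|\eta\le\eta\le1-f(u)^2$. This proves (2.4). Note also that $\Theta\ge\frac12\|h\|^2$.

To prove (3), put $h=w-w'$ and $\dot q=q-q'$, and differentiate $P$ along the segment from $(q',w')$ to $(q,w)$. The function $q-Rs(w)$ is affine on this segment, so the segment splits into at most two pieces on which $P$ is smooth. On each piece,
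$$\dot P=2\rho\dot q\,(u-\xi)-\rho^2\big(h-2s(h)\xi\big).$$
Here $\rho$ and $\xi$ are evaluated at the current point on a piece where $\rho<R$, while $\xi=0$ on a piece where $\rho=R$. By (2.4),
$$\langle\dot P,j(h)\rangle\le2\rho|\dot q|\sqrt\Theta-\rho^2\Theta\le(1+\gamma)\dot q^2-\frac\gamma2\rho^2\Theta.$$
By (2.3),
$$\|\dot P\|^2\le\frac{25}2\rho^2\dot q^2+\frac92\rho^4\|h\|^2\le13R^2(\dot q^2+\rho^2\Theta).$$
Therefore
$$\langle\dot P,j(h)\rangle+\frac{\gamma}{26R^2}\|\dot P\|^2\le(1+2\gamma)\dot q^2.$$
Integration over the segment and Jensen's inequality give (3). $\square$

Let $\ell^2_n(X)$ denote the $\ell^2$-sum of $n$ copies of $X$. These spaces contain almost isometric copies of blocks whose curvature is nearly $2\Upsilon(X)^2$ or larger.

**Lemma 2.4.** *Let $0<a_0<2\Upsilon(X)^2\le\infty$. There is a block $E$ of curvature $a>a_0$ with the following property. For every $\delta>0$, there are $n$ and a linear mapping $V:E\to\ell^2_n(X)$ such that*
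$$\tfrac12\|h\|\le\|Vh\|\le\|h\|,\qquad\|V^*f-j(h)\|\le\delta\|h\|,\qquad\forall h\in E,\ f\in J(Vh).$$

*Proof.* Suppose that $\lambda\mapsto\|x+\lambda v\|^2-a_0\lambda^2$ is concave for all $x\in X$ and all unit vectors $v$. For $f\in J(x)$, this function dominates $\|x\|^2+2\lambda\langle v,f\rangle-a_0\lambda^2$, with equality at $\lambda=0$. Its tangent line at $0$ is therefore $\|x\|^2+2\lambda\langle v,f\rangle$. Concavity then gives (1.1) with $a_0$ in place of $2\Upsilon^2$, a contradiction.

Hence there are $x\in X$, a unit vector $v$, and a smooth compactly supported probability density $\chi$ on $\mathbb R$ such that
$$\int\|x+\lambda v\|^2\chi''(\lambda)\,d\lambda>2a_0.$$
This is an open condition on $v$. Moving $v$ slightly within $X_0=\operatorname{span}\{x,v\}$, we may assume that the norm of $X_0$ is differentiable at $v$. The function
$$g(\zeta)=\int\|x+(\lambda+\zeta)v\|^2\chi(\lambda)\,d\lambda$$
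is smooth, with $g(0)>0$ and $g''(0)>2a_0$.

Give $\Omega=\mathbb R\times[0,2\pi)$ the probability measure $\chi(\lambda)\,d\lambda\,d\phi/2\pi$. Define $W:E\to L^2(\Omega;X_0)$ by
$$W(t,y)(\lambda,\phi)=\frac{t}{\sqrt{g(0)}}(x+\lambda v)+\sqrt2\,\operatorname{Re}(ye^{i\phi})\,v,$$
and put $\|h\|=\|Wh\|$. This seminorm satisfies (B1), so it dominates $\max\{|t|,|y|\}$ and is a norm. For $t\ne0$,
$$\|(t,y)\|^2=\frac{t^2}{2\pi g(0)}\int_0^{2\pi}g\Big(\frac{\sqrt{2g(0)}}{t}\operatorname{Re}(ye^{i\phi})\Big)\,d\phi.$$
Thus $F$ is smooth where $t\ne0$, and $F''(e)$ has the form required in (B2), with $a=g''(0)/2>a_0$.

If $t=0$, the function $W(t,y)$ takes its values in $\mathbb Rv$, where the squared norm of $X_0$ is differentiable. By dominated convergence, $F$ is differentiable at these points too. Being convex, $F$ is of class $C^1$. So $E$ is a block.

Finally, compose $W$ with the conditional expectations onto an increasing sequence of finite partitions generating the Borel sets of $\Omega$. We obtain contractions $V_l$ from $E$ into spaces isometric to $\ell^2_{n_l}(X)$, and $F_l=\frac12\|V_l\cdot\|^2$ converges to $F$ uniformly on bounded sets. For $f\in J(V_lh)$, the functional $V_l^*f$ is a subgradient of $F_l$ at $h$. If $h_l\to h$, every cluster point of subgradients of $F_l$ at $h_l$ is a subgradient of $F$ at $h$, and so equals $j(h)$. By the compactness of the unit sphere of $E$, we may take $V=V_l$ with $l$ large. $\square$

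## 3. MAIN RESULTS

**Theorem 3.1.** *Let $X$ be a nonzero real Banach space and let $\kappa,\beta\in(0,1)$. The following assertions are equivalent.*

(a) *$X$ is 2-uniformly smooth and $\beta\le\kappa/\Upsilon(X)^2$.*

(b) *For every closed convex $C\subset\ell^2(X)$ and every $\kappa$-strict pseudocontraction $T:C\to C$ with $Fix(T)\ne\emptyset$, every sequence (1.2) is bounded.*

*If* (a) *fails, then* (b) *fails for a positively homogeneous $T$ on a closed convex cone, with $Fix(T)=\{0\}$.*

*Proof.* If (a) holds, then $(1-\beta)I+\beta T$ is nonexpansive by (1.5), and (b) follows. The converse rests on the following statement.

**Claim.** *Let $E$ be a block of curvature $a$ with an admissible aperture $r$, and let $0<\kappa_1<a\beta/2$. Put*
$$C_r=\{z\in\ell^2(E):z_k\in K_r,\ \forall k\ge1\}.$$
*There are a positively homogeneous operator $S:C_r\to\ell^2(E)$ and numbers $\omega_k>0$ such that*
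$$\langle Sz-Sz',j(z-z')\rangle\ge\kappa_1\|Sz-Sz'\|^2+\sum_k\omega_k\|z_k-z_k'\|^2,\quad\forall z,z'\in C_r.\tag{3.1}$$
*Moreover, $I-S$ maps $C_r$ into itself, and $I-\beta S$ has an unbounded orbit.*

Steps 1–4 prove the Claim, and Step 5 transfers it to $\ell^2(X)$.

**Step 1.** Define the operator $S$.

Let $m$ be as in Lemma 2.2. Choose $\kappa_2\in(\kappa_1,a\beta/2)$ and $D\ge\max\{1,2\kappa_2/m\}$. Since $\kappa_2<a\beta/2$, we can choose $c$ with
$$a\Big(1+D-\frac\beta2\Big)<c<a(1+D)-\kappa_2.\tag{3.2}$$
For $h=(t,y)\in E$, put
$$\psi(h)=\|h\|^2+D\langle(0,y),j(h)\rangle-\kappa_2|y|^2.$$
By Lemma 2.2(2), $\psi(h)\ge\|h\|^2\ge t^2+m|y|^2$. By Lemma 2.2(1) and the second inequality in (3.2), there is $r_0>0$ such that $\psi(h)\ge t^2+c|y|^2$ whenever $|y|\le r_0|t|$.

Fix $\theta\in(0,r]$ so small that
$$c\theta\le1,\qquad\frac{2c\theta}{r_0}+c^2\theta^2\le m,\qquad1+\frac{c\theta^2}{1+D-\beta/2}>\|(1,\theta)\|^2.$$
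The last condition can be met by Lemma 2.2(1) and the first inequality in (3.2). Consider the seminorm
$$\nu_0(t,y)=\max_{0\le\zeta\le\theta}\frac{|t|+c\zeta|y|}{\sqrt{1+c\zeta^2}}.$$
The Cauchy–Schwarz inequality gives $\nu_0(h)^2\le t^2+c|y|^2$, with equality on $K_\theta$. Also, $\nu_0(h)\le|t|+c\theta|y|\le2\|h\|$. If $|y|\ge r_0|t|$, then
$$\nu_0(h)^2\le(|t|+c\theta|y|)^2\le t^2+m|y|^2.$$
Consequently $\nu_0^2\le\psi$ on all of $E$.

Choose $\gamma\in(0,\frac13)$ so small that the positive number $G$ defined by
$$G^2=\frac{1-3\gamma}{\|(1,\theta)\|^2}\Big(1+\frac{c\theta^2}{1+D-\beta/2}\Big)$$
exceeds $1$. Put $\nu=\sqrt{1-3\gamma}\,\nu_0$. Then
$$\nu(h)\le2\|h\|,\qquad(1+2\gamma)\nu(h)^2\le(1-\gamma)\psi(h).\tag{3.3}$$
Choose $G_1,G_2$ and $R>0$ with
$$1<G_1<G_2-\frac2R,\qquad G_2<G.$$
Let $P$ be the mapping of Lemma 2.3 for this $R$ and for $u=(1,\theta)/\|(1,\theta)\|$.

Since $\kappa_1<\kappa_2$, there is $N>0$ such that
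$$\kappa_1(b_1+b_2+b_3)^2\le\kappa_2b_1^2+N(b_2^2+b_3^2),\quad\forall b_1,b_2,b_3\in\mathbb R.$$
Fix $\bar\varepsilon>0$ with
$$2N(1+D)^2\bar\varepsilon\le\gamma,\qquad26NR^2\bar\varepsilon\le\gamma,\qquad(1+R^2)\bar\varepsilon\le\tfrac14,\qquad D\bar\varepsilon\le\tfrac12.\tag{3.4}$$
For $0\le\varepsilon\le\bar\varepsilon$, define a linear operator on $E$ by
$$L_\varepsilon(t,y)=\varepsilon(t,y)+\big(0,(D\varepsilon+i\sqrt\varepsilon)y\big).$$
Given $\varepsilon_1,\varepsilon_2,\ldots\in(0,\bar\varepsilon]$, and with the conventions $\varepsilon_0=0$ and $z_0=0$, put
$$(Sz)_k=L_{\varepsilon_k}z_k-\varepsilon_{k-1}P\big(\nu(z_{k-1}),z_k\big),\quad k\ge1.$$
This operator is positively homogeneous. It maps $C_r$ into $\ell^2(E)$ by Lemma 2.3(1). Steps 2 and 3 hold for every choice of the $\varepsilon_k$, which will be fixed in Step 4.

**Step 2.** Show that (3.1) holds with $\omega_k=\gamma\varepsilon_k/2$.

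Let $z,z'\in C_r$. Put $h=z-z'$, $h_k=(t_k,y_k)$, $d=Sz-Sz'$ and
$$\Delta_k=P(\nu(z_k),z_{k+1})-P(\nu(z_k'),z_{k+1}').$$
Lemma 2.2(2) gives
$$\langle L_{\varepsilon_k}h_k,j(h_k)\rangle=\varepsilon_k\big(\psi(h_k)+\kappa_2|y_k|^2\big).$$
Since $|\nu(z_k)-\nu(z_k')|\le\nu(h_k)$, Lemma 2.3(3) and (3.3) give
$$\langle\Delta_k,j(h_{k+1})\rangle\le(1-\gamma)\psi(h_k)-\frac{\gamma}{26R^2}\|\Delta_k\|^2.$$
Summing over $k$ and using $\psi(h_k)\ge\|h_k\|^2$, we obtain
$$\langle d,j(h)\rangle\ge\sum_k\varepsilon_k\Big(\kappa_2|y_k|^2+\gamma\|h_k\|^2+\frac{\gamma}{26R^2}\|\Delta_k\|^2\Big).\tag{3.5}$$
On the other hand,
$$\|d_k\|\le\sqrt{\varepsilon_k}\,|y_k|+(1+D)\varepsilon_k\|h_k\|+\varepsilon_{k-1}\|\Delta_{k-1}\|.$$
The choice of $N$ and (3.4) now yield
$$\kappa_1\|d\|^2\le\sum_k\varepsilon_k\Big(\kappa_2|y_k|^2+\frac\gamma2\|h_k\|^2+\frac{\gamma}{26R^2}\|\Delta_k\|^2\Big).$$
Subtracting this from (3.5) proves (3.1).

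**Step 3.** Show that $I-S$ maps $C_r$ into itself.

Let $\mu\in[\frac34,1]$ and $\varepsilon\in[0,\bar\varepsilon]$. Since $D\ge1$ and $D\varepsilon\le\frac12$,
$$|\mu-D\varepsilon-i\sqrt\varepsilon|^2=\mu^2-\varepsilon(2\mu D-D^2\varepsilon-1)\le\mu^2.\tag{3.6}$$
Write $z_k=(t,y)$, and let $\rho\in[0,R]$ be the number occurring in $P(\nu(z_{k-1}),z_k)$. Put $\mu=1-\varepsilon_k-\varepsilon_{k-1}\rho^2$, which lies in $[\frac34,1]$ by (3.4). Then
$$(z-Sz)_k=\big(\mu t,(\mu-D\varepsilon_k-i\sqrt{\varepsilon_k})y\big)+2\varepsilon_{k-1}\rho\,\nu(z_{k-1})\,u.$$
Both terms belong to the convex cone $K_r$. This proves the assertion, and the computation remains valid if $\varepsilon_k=0$. By convexity, $I-\beta S$ also maps $C_r$ into itself.

**Step 4.** Choose the $\varepsilon_k$ so that $I-\beta S$ has an unbounded orbit.

Put $\Phi_\varepsilon=I-\beta L_\varepsilon$. By (3.6) with $\mu=1-\varepsilon$, we have $\|\Phi_\varepsilon\|\le1-\beta\varepsilon$ and $\Phi_\varepsilon K_\theta\subset K_\theta$. For $\varepsilon>0$ and $v\in E$, define
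$$O(\varepsilon,v)=\Big(2\beta\varepsilon\sum_{n\ge0}\nu(\Phi_\varepsilon^nv)^2\Big)^{1/2}.$$
By (3.3),
$$O(\varepsilon,v)\le3\|v\|.\tag{3.7}$$
The operator $\Phi_\varepsilon$ multiplies $t^2$ by $1-2\beta\varepsilon+O(\varepsilon^2)$, and it multiplies $|y|^2$ by
$$|1-\beta(1+D)\varepsilon-i\beta\sqrt\varepsilon|^2=1-2\beta\varepsilon\Big(1+D-\frac\beta2\Big)+O(\varepsilon^2).$$
On $K_\theta$ we have $\nu^2=(1-3\gamma)(t^2+c|y|^2)$. Summing two geometric series, we find that
$$\lim_{\varepsilon\downarrow0}O(\varepsilon,u)=G>1.\tag{3.8}$$

Let $z(n)=(I-\beta S)^n(u,0,0,\ldots)$. Its coordinates satisfy
$$z_k(n+1)=\Phi_{\varepsilon_k}z_k(n)+\beta\varepsilon_{k-1}P\big(\nu(z_{k-1}(n)),z_k(n)\big).$$
Thus the sequence $z_k(\cdot)$ depends only on $\varepsilon_1,\ldots,\varepsilon_k$. By Lemma 2.3(1) and induction on $k$, we have $\sum_n\|z_k(n)\|<\infty$. Put
$$H_k=\sup_n\|z_k(n)\|,\qquad O_k=\Big(2\beta\varepsilon_k\sum_n\nu(z_k(n))^2\Big)^{1/2}.$$
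We choose the $\varepsilon_k$ one at a time so that
$$O_k\ge G_2H_k,\qquad H_k\ge G_1^{k-1}.\tag{3.9}$$
For $k=1$, we have $H_1=1$ and $O_1=O(\varepsilon_1,u)$, so a small $\varepsilon_1$ works by (3.8).

Suppose that (3.9) holds for some $k$. Put $q_n=\nu(z_k(n))$. This sequence is summable, and $q_n\le2H_k$. We write $\varepsilon$ for the parameter $\varepsilon_{k+1}$, which is still free.

First let $\varepsilon=0$. By Lemma 2.3(2), $z_{k+1}(n)=\sigma_nu$, where $\sigma_0=0$ and
$$\sigma_{n+1}-\sigma_n=\beta\varepsilon_k\max_{0\le\rho\le R}(2\rho q_n-\rho^2\sigma_n).$$
The sequence $\{\sigma_n\}$ is nondecreasing and has a finite limit $\sigma$. Put $\eta=2H_k/R$. The value $\rho=q_n/(\sigma_n+\eta)$ lies in $[0,R]$, so
$$\sigma_{n+1}-\sigma_n\ge\frac{\beta\varepsilon_kq_n^2}{\sigma_n+\eta}.$$
It follows that $(\sigma_{n+1}+\eta)^2\ge(\sigma_n+\eta)^2+2\beta\varepsilon_kq_n^2$. Summing over $n$ gives
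$$\sigma\ge O_k-\eta\ge\Big(G_2-\frac2R\Big)H_k>G_1H_k.\tag{3.10}$$

Now let $\varepsilon>0$, and put $p_n=\beta\varepsilon_kP(q_n,z_{k+1}(n))$. We have $\|p_n\|\le4R\beta\varepsilon_kq_n$, a summable bound independent of $\varepsilon$. For each fixed $n$, continuity gives
$$z_{k+1}(n)\to\sigma_nu,\qquad p_n\to(\sigma_{n+1}-\sigma_n)u\qquad\text{as }\varepsilon\downarrow0.$$
Since $\|z_{k+1}(n)\|\le H_{k+1}\le\sum_l\|p_l\|$ for all $n$, dominated convergence shows that
$$\lim_{\varepsilon\downarrow0}H_{k+1}=\sigma.\tag{3.11}$$
For $n\ge n_0$,
$$z_{k+1}(n)=\sigma_{n_0}\Phi_\varepsilon^{n-n_0}u+\Phi_\varepsilon^{n-n_0}\big(z_{k+1}(n_0)-\sigma_{n_0}u\big)+\sum_{l=n_0}^{n-1}\Phi_\varepsilon^{n-1-l}p_l.$$
Minkowski's inequality and (3.7) give
$$O_{k+1}\ge\sigma_{n_0}O(\varepsilon,u)-3\|z_{k+1}(n_0)-\sigma_{n_0}u\|-3\sum_{l\ge n_0}\|p_l\|.$$
Letting first $\varepsilon\downarrow0$ and then $n_0\to\infty$, we obtain
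$$\liminf_{\varepsilon\downarrow0}O_{k+1}\ge G\sigma>G_2\sigma.\tag{3.12}$$
By (3.10)–(3.12), any sufficiently small $\varepsilon_{k+1}>0$ gives (3.9) for $k+1$. Hence $\sup_n\|z(n)\|\ge H_k\to\infty$. The Claim is proved.

**Step 5.** Transfer the example to $\ell^2(X)$.

Suppose that (a) fails, that is, $2\kappa/\beta<2\Upsilon(X)^2$. Take the block $E$ of Lemma 2.4 for $a_0=2\kappa/\beta$, and choose $\kappa_1\in(\kappa,a\beta/2)$. By Lemma 2.2(3), the Claim applies and provides $C_r$, $S$ and $\omega_k$.

Let $V_k:E\to\ell^2_{n_k}(X)$ be given by Lemma 2.4 for $\delta_k=2\sqrt{\omega_k(\kappa_1-\kappa)}$. Acting on consecutive groups of coordinates, these mappings define $V:\ell^2(E)\to\ell^2(X)$ with $\frac12\|z\|\le\|Vz\|\le\|z\|$. The set $C=VC_r$ is a closed convex cone. Define $T:C\to C$ by
$$T(Vz)=V(z-Sz).$$
For $h=z-z'$, $d=Sz-Sz'$ and any $f\in J(Vh)$, inequality (3.1) gives
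$$\begin{aligned}\langle Vd,f\rangle&\ge\langle d,j(h)\rangle-\sum_k\delta_k\|d_k\|\|h_k\|\\&\ge\kappa\|d\|^2+\sum_k\Big((\kappa_1-\kappa)\|d_k\|^2-\delta_k\|d_k\|\|h_k\|+\omega_k\|h_k\|^2\Big)\\&\ge\kappa\|Vd\|^2.\end{aligned}$$
So $T$ is a $\kappa$-strict pseudocontraction. Since $S0=0$, inequality (3.1) with $z'=0$ shows that $Fix(T)=\{0\}$. Finally, $x_n=Vz(n)$ is an unbounded sequence of the form (1.2). $\square$

Weakly convergent sequences are bounded, so Theorem 3.1 also locates the threshold for weak convergence.

**Corollary 3.2.** *Let $X$ be uniformly convex and let $\kappa,\beta\in(0,1)$. Consider all $\kappa$-strict pseudocontractions with a fixed point which map a closed convex subset of $\ell^2(X)$ into itself. If $\beta<\kappa/\Upsilon(X)^2$, all their sequences (1.2) converge weakly. If $\beta>\kappa/\Upsilon(X)^2$, some such sequence does not.*

*In particular, the threshold in $\ell^2(\ell^p)$ is $2\kappa/(p-1)$ for $2\le p<\infty$. For $1<p<2$, no constant step works for the whole class.*

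*Proof.* The space $\ell^2(X)$ is uniformly convex by Day's theorem [13], and its norm is Fréchet differentiable if $\Upsilon(X)<\infty$. In the first case, put $\beta'=\min\{1,\kappa/\Upsilon(X)^2\}>\beta$. By (1.5), $(1-\beta')I+\beta'T$ is a nonexpansive self-mapping, and Lemma 2.1 applies with $t=\beta/\beta'$. The second case follows from Theorem 3.1. $\square$

For linear mappings, the smooth constant plays no role. Dungey [8] characterized the power-bounded operators whose consecutive powers differ by $O(n^{-1/2})$, in terms that include the associated continuous semigroup. The next statement belongs to that circle of ideas. We give a direct proof, with a bound depending only on $\beta/\kappa$.

**Proposition 3.3.** *Let $S$ be a linear $\kappa$-inverse-strongly accretive operator defined on the whole of a Banach space $B$, and let $0<\beta<2\kappa$. Then*
$$\sup_n\|(I-\beta S)^n\|\le1+\sqrt e\sum_{k\ge1}k^{1/4}\Big(\frac{\beta}{2\kappa}\Big)^{k/2},$$
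*and $\|S(I-\beta S)^n\|=O(n^{-1/2})$. If $B$ is reflexive, every orbit of $I-\beta S$ converges in norm to a zero of $S$.*

*Proof.* The operator $S$ is bounded, with $\|S\|\le1/\kappa$. Fix $x\in B$ and put $v_k(t)=\|S^ke^{-tS}x\|^2$. At every point where the locally Lipschitz function $v_k$ is differentiable,
$$v_k'(t)=-2\langle S^{k+1}e^{-tS}x,f\rangle,\quad\forall f\in J(S^ke^{-tS}x).$$
Hence $v_k'\le-2\kappa v_{k+1}$ almost everywhere. It follows that $\sum_{l=0}^k(2\kappa t)^lv_l(t)/l!$ is nonincreasing in $t\ge0$, and therefore
$$\|S^ke^{-tS}\|^2\le\frac{k!}{(2\kappa t)^k},\quad t>0.\tag{3.13}$$

For complex $w$, we have $|1-w|^2\le\exp(|w|^2-2\operatorname{Re}w)$, so $|(1-w)e^w|\le e^{|w|^2/2}$. Write $((1-w)e^w)^n=\sum_kc_kw^k$. Then $c_0=1$, and Cauchy's estimate on the circle $|w|^2=k/n$ gives $|c_k|\le(en/k)^{k/2}$ for $k\ge1$. Now
$$(I-\beta S)^n=\sum_{k\ge0}c_k\beta^kS^ke^{-n\beta S}.$$
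The first assertion follows from (3.13) and the inequality $k!\le e\,k^{k+1/2}e^{-k}$. Multiplication by $S$ multiplies the bound for the $k$th term by $\sqrt{(k+1)/(2\kappa n\beta)}$, which gives the second assertion.

If $B$ is reflexive, the mean ergodic theorem gives $B=\ker S\oplus\overline{S(B)}$. The powers of $I-\beta S$ fix the first summand and tend to zero strongly on the second. $\square$

We now return to algorithm (1.3). Its domain must be a sunny nonexpansive retract, so we need blocks in which $K_r$ is such a retract. Below, $|h|$ and $h\cdot h'$ denote the Euclidean norm and inner product on $E$.

**Lemma 3.4.** *Let $1<a<A$ and $r=1/(128A^2)$. There is a block $E$ of curvature $a$ such that*
$$|h|^2\le\|h\|^2\le2|h|^2,\qquad\tfrac12|h|^2\le F''(z)(h,h)\le A|h|^2,\qquad\forall h\in E,\ z\ne0.\tag{3.14}$$
*Moreover, $r$ is an admissible aperture, and $K_r$ is a sunny nonexpansive retract of $E$.*

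*Proof.* Let $0<\delta\le r/(2A)$. Choose a smooth function $\vartheta:\mathbb R\to[0,1]$ which equals $1$ near $-\infty$, vanishes on $[\log\delta,\infty)$, and satisfies $|\vartheta'|,|\vartheta''|\le\delta$. Define
$$2F(t,y)=t^2+|y|^2+(a-1)|y|^2\,\vartheta\big(\log(|y|/|t|)\big),$$
where the last term is zero if $ty=0$. This function is smooth away from the origin and of class $C^1$ on $E$.

Where the derivatives of $\vartheta$ are nonzero, we have $|y|\le|t|$. There the first and second derivatives of $\log(|y|/|t|)$ have norms at most $2/|y|$ and $2/|y|^2$, respectively. Hence $F''$ differs from the diagonal form with weights $1$ on $t$ and $1+(a-1)\vartheta$ on $y$ by at most $7(a-1)\delta$ in norm. For small $\delta$, the function $F$ is therefore convex, and $\sqrt{2F}$ is a norm satisfying (B1), (B2) and (3.14).

For unit vectors $u$ and $h$, relations (2.2) and (3.14) give
$$1-\langle u,j(h)\rangle\ge\tfrac14|u-h|^2,\qquad1-\langle h,j(u)\rangle\le\tfrac A2|u-h|^2,\qquad\|j(h)-j(u)\|\le A|u-h|.$$
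Since $1/(32r)=4A^2$, this proves (2.1).

Let $Q$ be the Euclidean metric projection onto $K_r$, which is a sunny retraction. We identify $j(h)$ with the Euclidean gradient of $F$, and we show that
$$(w-Qw)\cdot j(z-Qw)\le0,\quad\forall w\in E,\ z\in K_r.\tag{3.15}$$
Put $v=w-Qw$ and $h=z-Qw=(t,y)$. We may assume that $v\ne0$. Then $v\cdot h\le0$, and the functional $v$ is nonpositive on $K_r$ and negative on its interior.

If $|y|\ge\delta|t|$, then $j(h)=h$ and (3.15) holds. Otherwise one of $\pm h$ is interior to $K_r$, and $v\cdot h\le0$ forces $t>0$. Since $j(t,0)=(t,0)$, we have
$$|j(h)-(t,0)|\le A|y|\le rt/2.$$
Thus $j(h)\in K_r$, and (3.15) holds again.

Adding (3.15) for $(w,z)=(w_1,Qw_2)$ and for $(w,z)=(w_2,Qw_1)$ gives
$$\|Qw_1-Qw_2\|^2\le\langle w_1-w_2,j(Qw_1-Qw_2)\rangle.$$
So $Q$ is nonexpansive. $\square$

**Theorem 3.5.** *For every $\Upsilon>1/\sqrt2$, there is a uniformly convex Banach space $B$, isomorphic to $\ell^2$ and with $\Upsilon(B)=\Upsilon$, which has the following properties.*

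(1) *Let $\kappa\in(0,1)$ and $\kappa/\Upsilon^2<\beta<1$. There are a sunny nonexpansive retract $C$ of $B$ and a $\kappa$-strict pseudocontraction $T:C\to C$ with $Fix(T)=\{0\}$ such that (1.3), with $S=0$, $M=0$ and $\beta_n\equiv\beta$, is unbounded for some $x_0\in C$ and some constant weight $\alpha_n\in(0,1)$.*

(2) *Let $\alpha>0$ and $\lambda>\alpha/\Upsilon^2$. There are a sunny nonexpansive retract $C$ of $B$ and an $\alpha$-inverse-strongly accretive operator $S:C\to B$ with $S^{-1}(0)=\{0\}$ such that (1.3), with $T=I$, $M=0$ and $\lambda_n\equiv\lambda$, is unbounded for some $x_0\in C$ and some constant weight $\alpha_n\in(0,1)$.*

*In each case, the other step sequence has no effect on the iteration and may be chosen to satisfy (1.4).*

*Proof.* Put $A=2\Upsilon^2$ and choose numbers $1<a_l<A$ increasing to $A$. Let $E_l$ be the corresponding blocks of Lemma 3.4, and let $B$ be the $\ell^2$-sum of the spaces $\ell^2(E_l)$. By (3.14), $B$ is isomorphic to $\ell^2$ and satisfies
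$$2\|x\|^2+\tfrac12\|y\|^2\le\|x+y\|^2+\|x-y\|^2,\qquad\|x+y\|^2\le\|x\|^2+2\langle y,j(x)\rangle+A\|y\|^2.$$
The first inequality gives uniform convexity. The second gives $2\Upsilon(B)^2\le A$, while Lemma 2.2(1) gives $2\Upsilon(B)^2\ge a_l$ for every $l$. Hence $\Upsilon(B)=\Upsilon$.

Let $\kappa_0,\beta_0\in(0,1)$ satisfy $\beta_0>\kappa_0/\Upsilon^2$, and take $l$ with $\kappa_0<a_l\beta_0/2$. The Claim in the proof of Theorem 3.1 provides a $\kappa_0$-inverse-strongly accretive operator $S_0$ on the cone $C=C_r\subset\ell^2(E_l)$. Its only zero is $0$, the mapping $I-S_0$ leaves $C$ invariant, and $I-\beta_0S_0$ has an unbounded orbit.

The cone $C$ is a sunny nonexpansive retract of $B$. Indeed, apply the retraction of Lemma 3.4 in each coordinate of $\ell^2(E_l)$, and send all other summands to zero.

For (1), choose $\tau\in(0,1)$ with $\tau\beta>\kappa/\Upsilon^2$. Take $\kappa_0=\kappa$, $\beta_0=\tau\beta$, $T=I-S_0$ and $\alpha_n\equiv\tau$.

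For (2), choose $\tau\in(0,1)$ such that $\lambda'=(1-\tau)\lambda>\alpha/\Upsilon^2$. Take $\beta_0\in(0,1)$ so small that $\kappa_0=\alpha\beta_0/\lambda'<1$, and note that $\beta_0>\kappa_0/\Upsilon^2$. The operator $S=(\beta_0/\lambda')S_0$ is $\alpha$-inverse-strongly accretive. Again take $\alpha_n\equiv\tau$.

In both cases, (1.3) becomes $x_{n+1}=Q(x_n-\beta_0S_0x_n)=x_n-\beta_0S_0x_n$, which is unbounded for a suitable $x_0$. $\square$

**Remark 3.6.** The examples use infinitely many $\ell^2$-summands and are defined on cones. We do not determine the threshold for a finite-dimensional space, for $L^p[0,1]$ with $p\ne2$, or for nonlinear mappings required to be defined on the whole space.
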